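# The Critical Moment Order of Two-Batch Sinkhorn Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

W-Flow trains a one-step generator by matching each generated batch to a data batch and to a second, independent generated batch. Its convergence theory sends the batch size $N$ to infinity in a fixed dimension, whereas its batches are small and its features are high-dimensional. We ask which errors the mean dynamics correct in this second regime. We show that the energy they descend gives an error in the $k$-th moment a signed weight, equal to a Hermite moment of the matched entry in a Gaussian assignment problem. The weights are positive up to a critical order and then change sign. This order is $\Theta(\log N)$, uniformly in the entropic regularization. Up to an additive constant, it equals
$$\tfrac12\log N+\alpha\left(\tfrac12\log N\right)^{1/3}-\tfrac14\log\log N$$
under weak regularization, where $-\alpha$ is the first zero of the Airy function. Under strong regularization it equals $\log_2N$ minus an explicit shift. Consequently, quantizing each coordinate of a high-dimensional product target to $O(\log N)$ levels gives a distribution with strictly lower energy than the target. On the sphere $\mathbb S^{d-1}$, the weak-regularization law already holds when $d\ge CN$, and the unstable direction exists as soon as $d\ge\log^3N$.

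## 1 Introduction

A one-step generator can be trained by prescribing how its output distribution should move toward the data. W-Flow, introduced by Han et al. [1], prescribes the Wasserstein gradient flow (WGF) of the Sinkhorn divergence. The velocity is the difference of two barycentric projections, one onto the data and one onto the model, and both are computed from mini-batches. Drawing an independent second batch for the model term matters a great deal: in the ablation of [1], it lowers FID from 17.57 to 7.08.

With equal batch sizes, this choice makes the mean velocity vanish at the target for every $N$. It does not ensure that the mean velocity points back to the target after a perturbation. The convergence theorem of [1] does not decide this, because it lets $N\to\infty$ with the dimension and time horizon fixed. The experiments use 64 generated samples per transport problem, including in a 512-dimensional latent space. This suggests the following question.

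> *In high dimension, which errors does a batch of size $N$ push the model to correct?*

We answer it order by order in the moments. The mean dynamics descend an energy in which the first mismatched moment, of order $k$, carries a weight $\lambda_k$. Among standardized product targets, this weight does not depend on the target (Theorem 3.2). A positive weight penalizes the error and a negative weight rewards it.

Our main result locates the first negative weight (Theorem 3.3). Such a weight exists for every $N\ge2$ and every regularization, and its order is $\Theta(\log N)$. Penalizing all of the first $k$ moments therefore takes a batch exponential in $k$, however the regularization is tuned. In the weak and strong regularization regimes we determine the critical order up to an additive constant. For the uniform target on a sphere we diagonalize the Hessian and prove the same sharp law with the dimension only proportional to the batch size (Theorem 3.5).

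## 2 Related work

**Sinkhorn flows.** The population Sinkhorn divergence is nonnegative and vanishes only at the target [2]. Its flow underlies W-Flow [1] and Sinkhorn drifting [3], and its long-time behavior is studied in [4, 5]. The negative directions found below are thus caused by the finite batch.

**Mini-batch transport losses.** Up to normalization and the treatment of the entropy term, our energy is the mini-batch energy distance of Salimans et al. [6], who argued that it is nonnegative. The closest earlier result is that of Fatras et al. [7], who gave an example in which a debiased mini-batch Wasserstein loss is negative. We identify directions of negativity for every batch size, compute their strength, and find the order at which they begin. For the two-batch velocity itself, Jeon et al. [8] analyze the mean squared error against the population field. Expected batch plans and their large-batch bias are studied in [9, 10]. Such error bounds do not determine the sign of the mean restoring force.

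**Inner-product kernels and random assignment.** Reading positivity from Gegenbauer coefficients goes back to Schoenberg [11]. The passage to Hermite coefficients in high dimension is familiar for inner-product kernels [12, 13]. Here the kernel is implicit, since it comes from a random transport problem. Our analysis borrows the greedy lower bound for Gaussian assignment [14, 15]. The threshold $1/\sqrt{2\log N}$ below is the freezing temperature of the random energy model [16]. Concentration of Sinkhorn scalings of random matrices is studied in [17]; we also need a holomorphic expansion in one entry.

## 3 Method

We first identify the energy of the mean dynamics, then expand it in high dimension, and finally determine the signs in the expansion. Logarithms are natural unless indicated.

### 3.1 The mean two-batch flow

**Batch transport.** For $A\in\mathbb R^{N\times N}$ and $\tau>0$, let
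$$
\Phi_\tau(A):=\max_{P}\ \frac1N\sum_{i,j}\big(P_{ij}A_{ij}-\tau P_{ij}\log P_{ij}\big), \tag{1}
$$
where $P$ ranges over doubly stochastic matrices. The maximizer $P^\tau(A)$ is the Sinkhorn scaling of $(e^{A_{ij}/\tau})$. Let $X,Y\in\mathbb R^{N\times d}$ be batches with rows $x_i,y_j$ and empirical measures $\widehat q,\widehat p$. For the cost $\frac12\|x-y\|^2$,
$$
\mathrm{OT}_\varepsilon(\widehat q,\widehat p)=\tfrac1{2N}\big(\|X\|_F^2+\|Y\|_F^2\big)-\Phi_\varepsilon(XY^\top)+\varepsilon\log N .
$$
The barycentric projection of $x_1$ is $T(X,Y):=\sum_jP^\varepsilon_{1j}(XY^\top)\,y_j$.

**Velocity and energy.** Fix a target $p\in\mathcal P_2(\mathbb R^d)$. For independent $X,X'\sim q^{\otimes N}$ and $Y\sim p^{\otimes N}$, the mean of the two-batch velocity of [1] is
$$
\bar V_q(x):=\mathbb E\big[T(X,Y)-T(X,X')\mid x_1=x\big].
$$
With primes denoting independent batches, define
$$
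\begin{aligned}
\mathcal E(q)&:=\mathbb E\,\mathrm{OT}_\varepsilon(\widehat q,\widehat p)-\tfrac12\mathbb E\,\mathrm{OT}_\varepsilon(\widehat q,\widehat q')-\tfrac12\mathbb E\,\mathrm{OT}_\varepsilon(\widehat p,\widehat p')\\
&=\tfrac12\iint\Phi_\varepsilon(XY^\top)\,(q^{\otimes N}-p^{\otimes N})(dX)\,(q^{\otimes N}-p^{\otimes N})(dY).
\end{aligned}\tag{2}
$$
Note that $\bar V_p=0$ and $\mathcal E(p)=0$.

**Proposition 3.1.** *For $Z_0\sim q_0\in\mathcal P_2(\mathbb R^d)$, the equation $\dot Z_t=\bar V_{q_t}(Z_t)$, $q_t=\mathrm{Law}(Z_t)$, has a unique global solution in $L^2$. It satisfies $\frac d{dt}\mathcal E(q_t)=-\|\bar V_{q_t}\|^2_{L^2(q_t)}$. The set $\{\mathcal E<0\}$ is $\mathcal W_2$-open, and a flow started in it satisfies $\inf_{t\ge0}\mathcal W_2(q_t,p)>0$.*

### 3.2 Moment weights in high dimension

**Scaling.** For independent standardized coordinates, the entries of $XY^\top$ have size $\sqrt d$. We therefore write
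$$\varepsilon=\tau\sqrt d,\qquad\text{so that}\qquad \Phi_\varepsilon(XY^\top)=\sqrt d\,\Phi_\tau\big(XY^\top/\sqrt d\big).$$

**The weights.** Let $G$ be an $N\times N$ matrix of independent standard Gaussians, and let $\mathrm{He}_n$ be the monic Hermite polynomials for the standard Gaussian. Set
$$
\lambda_k=\lambda_k(N,\tau):=N\,\mathbb E\big[P^\tau_{11}(G)\,\mathrm{He}_{k-1}(G_{11})\big],\qquad k\ge1. \tag{3}
$$
Equivalently, $\lambda_k=\mathbb E\,\mathrm{He}_{k-1}(\xi)$, where the *matched entry* $\xi$ equals $G_{ij}$ with conditional probability $P^\tau_{ij}(G)/N$.

**Theorem 3.2 (Moment weights).** *Fix $N\ge2$, $\tau>0$ and $k\ge3$. Let $\mu,\nu$ be laws on $\mathbb R$ with mean $0$, variance $1$ and all moments finite. Suppose that their moments agree through order $k-1$ and differ by $\Delta$ at order $k$. Put $\nu_s=(1-s)\mu+s\nu$ and $p=\mu^{\otimes d}$. Then, as $d\to\infty$, uniformly in $s\in(0,1]$,*
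$$
\mathcal E(\nu_s^{\otimes d})=s^2d^{(3-k)/2}\left(\frac{\lambda_k\Delta^2}{2\,k!}+O(d^{-1/2})\right).
$$

### 3.3 The critical order

Define $k_*(N,\tau):=\min\{k:\lambda_k(N,\tau)<0\}$. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\mathrm{Ai}$, and put
$$
\kappa_N:=\tfrac12\log N+\alpha\left(\tfrac12\log N\right)^{1/3}-\tfrac14\log\log N .
$$

**Theorem 3.3 (Critical order).** *There are absolute constants $c,C,\Lambda_0,N_0>0$ such that the following hold.*

1. *For every $N\ge2$ and $\tau>0$, $\;3\le k_*\le C(\log N+\tau^2\log^2N)$.*
2. *(Weak regularization.) For $\delta\in(0,1)$ there is $C_\delta$ such that, if $N\ge C_\delta$ and $\tau\le(1-\delta)/\sqrt{2\log N}$, then*
$$|k_*-\kappa_N|\le C_\delta .$$
3. *(Strong regularization.) If $N\ge N_0$ and $\tau^2\log N\ge\Lambda_0$, then*
$$\big|k_*-\log_2\big(Ne^{-1/\tau^2}\big)\big|\le2 .$$
4. *If $N\ge N_0$, then $c\log N\le k_*\le C\log N$ for every $\tau>0$.*

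*In parts 2–4, all weights of order below the stated lower bound on $k_*$ are strictly positive.*

**Interpretation.** Under weak regularization, the matched entry concentrates near the largest of $N$ Gaussians. The sign changes when the largest zero of $\mathrm{He}_{k-1}$ passes that value. Under strong regularization, $P_{11}$ is nearly linear in $e^{G_{11}/\tau}$. The marginal constraints add a negative quadratic term of relative size about $1/N$, and the Hermite transform amplifies it by $2^{k-1}$.

**Corollary 3.4 (Quantized laws have lower energy than the target).** *Fix $N\ge2$ and $\tau>0$. Let $\mu$ be as in Theorem 3.2, with infinite support. There is a law $\nu$ with $\lceil k_*/2\rceil$ atoms such that, for all large $d$ and all $s\in(0,1]$, $\mathcal E(\nu_s^{\otimes d})<0$. In particular, every $\mathcal W_2$-neighborhood of $p=\mu^{\otimes d}$ contains a nonempty open set of initial laws whose flows do not converge to $p$.*

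The endpoint $s=1$ is far from the target, since $\mathcal W_2^2(\nu^{\otimes d},p)=d\,\mathcal W_2^2(\nu,\mu)$.

### 3.4 Dimension comparable to the batch size

Theorem 3.2 sends $d\to\infty$ first. To let $d$ and $N$ grow together, take $p$ uniform on $\sqrt d\,\mathbb S^{d-1}$. This target has bounded support, as assumed in the convergence theorem of [1]. For bounded $f$ with $\int f\,dp=0$, Eq. (2) gives
$$
\mathcal E\big((1+sf)p\big)=\tfrac{s^2}2Q(f)+O(s^3),\qquad Q(f):=N^2\,\mathbb E\big[\Phi_\varepsilon(XY^\top)f(x_1)f(y_1)\big],
$$
with $X,Y\sim p^{\otimes N}$ independent. By rotation invariance, $Q$ acts on spherical harmonics of degree $k$ as a scalar $Q_k$.

These eigenvalues govern the initial motion of the harmonic moments. Let $f$ be a harmonic of degree $k\ge1$ with unit norm in $L^2(p)$, extended to be constant along rays. If $q_0=(1+sf)p$, then
$$
\int f\,dq_0=s,\qquad \frac d{dt}\Big|_{t=0}\int f\,dq_t=-\frac{k(k+d-2)}d\,Q_k\,s+O(s^2). \tag{4}
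$$

**Theorem 3.5 (Spherical target).** *For fixed $N,\tau,k$, we have $d^{(k-1)/2}Q_k\to\lambda_k(N,\tau)$ as $d\to\infty$. Moreover, for $\delta\in(0,1)$ there is $C_\delta$ such that the following hold whenever $N\ge C_\delta$ and $0<\varepsilon\le(1-\delta)\sqrt{d/(2\log N)}$.*

1. *If $d\ge C_\delta N$, then $Q_k>0$ for all $1\le k\le\kappa_N-C_\delta$.*
2. *If $d\ge\log^3N$, then $Q_k<0$ for some $k$ with $|k-\kappa_N|\le C_\delta$.*

By part 2 and Proposition 3.1, convergence fails from initial laws arbitrarily close to $p$, even for batches as large as $\exp(d^{1/3})$. Proposition 3.1 and Eq. (4) are proved in Appendix A, and the remaining statements in Appendix B.

## 4 Examples

**Batch size two.** Let $D=\frac12(G_{11}+G_{22}-G_{12}-G_{21})$, a standard Gaussian with correlation $\frac12$ with $G_{11}$. Solving (1) gives $2P_{11}=1+\tanh(D/2\tau)$. Hence $\lambda_k=2^{1-k}\,\mathbb E[\tanh(D/2\tau)\,\mathrm{He}_{k-1}(D)]$ for $k\ge2$. Thus $\lambda_2>0$, $\lambda_3=0$, and
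$$\lambda_4=\tfrac1{16\tau}\,\mathbb E\big[\mathrm{sech}^2(D/2\tau)(D^2-1)\big]<0,$$
because $\mathrm{sech}^2$ decreases in $|D|$. So $k_*=4$ for every $\tau$. For the target $\mathcal N(0,I_d)$, the uniform law on $\{\pm1\}^d$ has energy $\lambda_4/(12\sqrt d)+O(1/d)$, which is negative for large $d$.

**The cost of more moments.** Reaching $k_*=k$ takes $N=e^{(2+o(1))k}$ under weak regularization, and $N=\Theta(2^k)$ at fixed $\tau$. For fixed $k$ and $\tau$, Proposition B.5 gives $\lambda_k\to\tau^{1-k}>0$ as $N\to\infty$, in agreement with the positivity of the population divergence.

## 5 Conclusion

The second batch makes the target an equilibrium of the mean dynamics at every batch size. For the high-dimensional targets studied here, that equilibrium is not a local minimum. Errors in low moments are penalized, and the first rewarded error occurs at order $\Theta(\log N)$. The regularization changes the constant in this law but not its logarithmic form.

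## References

[1] J. Han, P. Li, Q. Guo, R. Xu, S. Ermon, E. J. Candès. One-step generative modeling via Wasserstein gradient flows. arXiv:2605.11755, 2026.

[2] J. Feydy, T. Séjourné, F.-X. Vialard, S. Amari, A. Trouvé, G. Peyré. Interpolating between optimal transport and MMD using Sinkhorn divergences. AISTATS, 2019.

[3] P. He, O. Khangaonkar, H. Pirsiavash, Y. Bai, S. Kolouri. Sinkhorn-drifting generative models. arXiv:2603.12366, 2026.

[4] M. Hardion, T. Lacombe. The Wasserstein gradient flow of the Sinkhorn divergence between Gaussian distributions. arXiv:2602.10726, 2026.

[5] A. X. Feng. Long-time error bounds for the Sinkhorn Wasserstein gradient flow. arXiv:2611.38478, 2026.

[6] T. Salimans, H. Zhang, A. Radford, D. Metaxas. Improving GANs using optimal transport. ICLR, 2018.

[7] K. Fatras, Y. Zine, S. Majewski, R. Flamary, R. Gribonval, N. Courty. Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792, 2021.

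[8] J. Jeon, M. Park, J. Choi, J. Kim, Y. Min, M. Sung. Unbalanced W-Flow: unbalanced Wasserstein drifting under finite-batch marginal fluctuations. arXiv:2610.18552, 2026.

[9] S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.

[10] J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.

[11] I. J. Schoenberg. Positive definite functions on spheres. Duke Math. J., 1942.

[12] X. Cheng, A. Singer. The spectrum of random inner-product kernel matrices. Random Matrices Theory Appl., 2013.

[13] B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. Ann. Statist., 2021.

[14] G. Mordant, J. Segers. Maxima and near-maxima of a Gaussian random assignment field. arXiv:2004.14722, 2020.

[15] M. Lifshits, A. Tadevosian. Gaussian assignment process. arXiv:2107.04883, 2021.

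[16] B. Derrida. Random-energy model: an exactly solvable model of disordered systems. Phys. Rev. B, 1981.

[17] B. Landa. Scaling positive random matrices: concentration and asymptotic convergence. arXiv:2012.06393, 2020.

[18] A. Ben-Tal, M. Teboulle. A geometric property of the least squares solution of linear equations. Linear Algebra Appl., 1990.

[19] G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

[20] NIST Digital Library of Mathematical Functions, §18.16(v).

[21] H. Cramér. *Mathematical Methods of Statistics*, §28.6. Princeton, 1946.

[22] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. J. Funct. Anal., 1976.

[23] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere*. Springer, 2012.

# Appendix

## A Additional discussions

### A.1 Smoothness of the batch problem

**Lemma A.1.** *For fixed $N$ and $\tau>0$, the function $\Phi_\tau$ is convex and smooth, $\nabla\Phi_\tau=P^\tau/N$, and each of its derivatives of positive order is bounded.*

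*Proof.* Convexity and the gradient formula follow from (1). The maximizer has the form $P_{ij}=\exp((A_{ij}-u_i-v_j)/\tau)$, and it is smooth by the implicit function theorem.

Regard matrices as vectors. Let $D=\mathrm{diag}(P)$, and let the columns of $E$ be a fixed basis of the subspace $\{(u_i+v_j)_{ij}\}$. Differentiating the marginal constraints in a direction $H$ gives
$$\dot P=\tau^{-1}D(I-\Pi)H,\qquad \Pi:=E(E^\top DE)^{-1}E^\top D .$$
By Cramer's rule and the Cauchy–Binet formula, a weighted least-squares solution is a convex combination of the solutions of the nonsingular square subsystems [18]. Hence $\Pi$ is bounded independently of $D$. Also
$$\dot\Pi=\Pi(D^{-1}\dot D)(I-\Pi),\qquad D^{-1}\dot D=\tau^{-1}\mathrm{diag}\big((I-\Pi)H\big).$$
By induction, every partial derivative of $P$ is a polynomial in the bounded entries of $P$ and $\Pi$. ∎

### A.2 Gradient flow structure

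*Proof of Proposition 3.1.* By Lemma A.1, with Frobenius norms,
$$
\|T(X,Y)-T(\tilde X,\tilde Y)\|\le\|Y-\tilde Y\|+C\|Y\|\big(\|X-\tilde X\|\,\|Y\|+\|\tilde X\|\,\|Y-\tilde Y\|\big).
$$
When $(X,\tilde X)$ is independent of $(Y,\tilde Y)$, average over $(Y,\tilde Y)$ using Cauchy–Schwarz, and then take the $L^2$ norm. This shows that $Z\mapsto\bar V_{\mathrm{Law}(Z)}(Z)$ is Lipschitz on bounded subsets of $L^2$. It has linear growth because $\|T(X,Y)\|\le\|Y\|$. The Picard–Lindelöf theorem gives a unique global solution.

We have $\nabla_{x_1}\Phi_\varepsilon(XY^\top)=T(X,Y)/N$, and $\Phi_\varepsilon$ is invariant under transposition and under permutations of rows or columns. Differentiating (2) shows that the $L^2$ gradient of $Z\mapsto\mathcal E(\mathrm{Law}(Z))$ is $-\bar V_{\mathrm{Law}(Z)}(Z)$. This gives the dissipation identity.

Since $\Phi_\varepsilon$ is Lipschitz, $\mathcal E$ is $\mathcal W_2$-continuous. If $\mathcal E(q_0)<0$, the flow stays in the closed set $\{\mathcal E\le\mathcal E(q_0)\}$, which does not contain $p$. ∎

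*Proof of Eq. (4).* We have $\bar V_{q_0}=-\nabla\psi$, where
$$\psi(x_1)=N\iint\Phi_\varepsilon(XY^\top)\,q_0^{\otimes(N-1)}(dx_2\cdots dx_N)\,(q_0^{\otimes N}-p^{\otimes N})(dY).$$
Here $\nabla\psi=O(s)$ and $\int f\psi\,dp=sQ_k+O(s^2)$. The derivative in (4) is therefore $-\int\nabla f\cdot\nabla\psi\,dp+O(s^2)$. The gradient of $f$ is tangential, and $-\Delta f=d^{-1}k(k+d-2)f$ on the sphere. Integration by parts gives (4). ∎

## B Proofs

### B.1 Proof of Theorem 3.2 and Corollary 3.4

Let $X^\ell,Y^\ell\in\mathbb R^N$ be the columns of $X,Y$. Then $XY^\top/\sqrt d=\sum_\ell Z_\ell$, where $Z_\ell=d^{-1/2}X^\ell(Y^\ell)^\top$. Put
$$\chi:=s^{-1}(\nu_s^{\otimes N}-\mu^{\otimes N}).$$
Telescoping gives $|\chi|\le N(\mu+\nu)^{\otimes N}$, so all moment bounds below are uniform in $s$. The measure $\chi$ annihilates every monomial of degree at most $k$, except the pure powers $x_i^k$, to which it gives the value $\Delta$.

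Telescope both factors in (2) over the columns. This yields
$$2\mathcal E(\nu_s^{\otimes d})=s^2\sqrt d\sum_{\ell,m=1}^dI_{\ell m}.$$
Here $I_{\ell m}$ is the integral of $\Phi_\tau(\sum_rZ_r)$ against a product measure. The columns $X^\ell$ and $Y^m$ are integrated against $\chi$, and every other column against $\mu^{\otimes N}$ or $\nu_s^{\otimes N}$.

**Off-diagonal terms.** Let $\ell\ne m$. Expand in $Z_\ell$ to order $k-1$ with integral remainder. Integration in $X^\ell$ removes the polynomial part. Expand the remainder in $Z_m$ in the same way. Integration in $Y^m$ removes the new polynomial part. By Lemma A.1, what remains is at most $C\|Z_\ell\|^k\|Z_m\|^k$ in absolute value. Thus $I_{\ell m}=O(d^{-k})$.

**Diagonal terms.** Expand in $Z_\ell$ to order $k$ around $R=\sum_{r\ne\ell}Z_r$. Only the monomials $(X_i^\ell Y_j^\ell)^k$ survive, so
$$I_{\ell\ell}=\frac{d^{-k/2}\Delta^2}{k!}\sum_{i,j}\mathbb E\,\partial_{ij}^k\Phi_\tau(R)+O(d^{-(k+1)/2}).$$
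The summands of $R$ are independent and centered. Each has covariance $d^{-1}I_{N^2}$ and third moments $O(d^{-3/2})$. Lindeberg's replacement argument and Lemma A.1 allow us to replace $R$ by $G$ with error $O(d^{-1/2})$. Gaussian integration by parts then gives
$$\sum_{i,j}\mathbb E\,\partial^k_{ij}\Phi_\tau(G)=N\,\mathbb E\,\partial_{11}^{k-1}P^\tau_{11}(G)=\lambda_k .$$
Hence
$$\sum_{\ell,m}I_{\ell m}=d^{1-k/2}\Big(\frac{\lambda_k\Delta^2}{k!}+O(d^{-1/2})+O(d^{1-k/2})\Big).$$
Since $k\ge3$, this proves the theorem. ∎

For the corollary, take $k=k_*$, which is finite and at least $3$ by Theorem 3.3(1). Let $m=\lceil k/2\rceil$. If $k=2m$, let $\nu$ be the $m$-point Gauss quadrature rule of $\mu$. It matches the moments through order $2m-1$ and misses the next one. If $k=2m-1$, change the last diagonal entry of the $m\times m$ Jacobi matrix of $\mu$, and let $\nu$ be the spectral measure at the first basis vector. This preserves the moments through order $2m-2$ and changes the next one. In both cases $\Delta\ne0$. Apply Theorem 3.2 and Proposition 3.1, noting that $\nu_s^{\otimes d}\to p$ in $\mathcal W_2$ as $s\to0$. ∎

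### B.2 Two matrix models and their orthogonal polynomials

We treat two models together.

- In the *Gaussian model*, $\theta=0$ and $A=G$.
- In the *spherical model*, $\theta=1/d$ with $d\ge4$, and $A_{ij}=\sqrt d\langle u_i,v_j\rangle$ for independent uniform $u_i,v_j\in\mathbb S^{d-1}$.

Write $P=P^\tau(A)$. Let $\sigma$ be the density of $A_{11}$ and $\varphi$ the standard Gaussian density. In the spherical model $\sigma\propto(1-x^2/d)_+^{(d-3)/2}$. In both models $\sigma$ is even, has variance one, and satisfies $\sigma\le e^{3/2}\varphi$.

The matched entry $\xi$ has density $g\sigma$, where
$$g(x):=N\,\mathbb E[P_{11}\mid A_{11}=x]\in[0,N].$$
Let $H_n$ be the orthonormal polynomials, with positive leading coefficients, of the probability density $\bar\sigma(x)=\frac{1-\theta x^2}{1-\theta}\sigma(x)$. Define
$$h_n:=\int gH_n\,\bar\sigma\,dx .$$
In the Gaussian model, $\lambda_{n+1}=\sqrt{n!}\,h_n$.

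The $H_n$ are Hermite or rescaled Gegenbauer polynomials. We use three classical facts [19]. First, they solve
$$(1-\theta x^2)H_n''-(1+\theta)xH_n'+n(1+\theta n)H_n=0. \tag{5}$$
Second, their Jacobi matrix has zero diagonal and off-diagonal entries $b_j>0$ with
$$b_j^2=\frac{j\,(1+(j-1)\theta)}{(1+2j\theta)(1+2(j-1)\theta)} .$$
Third, the Gauss quadrature weight at a zero $z$ of $H_n$ is $\dfrac{1+2n\theta}{(1-\theta z^2)H_n'(z)^2}$.

**Lemma B.1.** *Let $n\ge1$, let $z=z_n$ be the largest zero of $H_n$, and put $S=H_n'(z)$.*

1. *$|H_n|\le S/\sqrt n$ on $[-z,z]$.*
2. *On $(z,\infty)$, the function $H_n(x)/(x-z)$ starts from $S$, and its logarithmic derivative lies between $0$ and $\frac{(1+\theta)z}{2(1-\theta z^2)}$.*
3. *$S\ge e^{z^2/4}$.*
4. *$z\le2\sqrt n$ and $z^2/4=n-\alpha n^{1/3}+O(1+\theta n^2)$.*

*Proof.* (1) We use Sonin's argument. By (5), the even function
$$H_n^2+\frac{(1-\theta x^2)(H_n')^2}{n(1+\theta n)}$$
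has derivative $2x(H_n')^2/(n(1+\theta n))$. On $[-z,z]$ it is therefore at most its value at $z$, which is at most $S^2/n$.

(2) The logarithmic derivative is $\sum_{z'}(x-z')^{-1}$, summed over the other zeros. It is nonnegative and at most its value at $z$, namely $H_n''(z)/(2S)$. Now use (5).

(3) The quadrature weight at $z$ is at least $S^{-2}$. Gauss quadrature underestimates the integral of a function whose $2n$-th derivative is nonnegative. The even moments of $\bar\sigma$ are at most the Gaussian ones. Hence $S^{-2}e^{z^2}\le\int e^{zx}\bar\sigma\,dx\le e^{z^2/2}$.

(4) The number $z$ is the top eigenvalue of the $n\times n$ Jacobi matrix, which is monotone in the nonnegative entries. Since $j(1-4j\theta)\le b_j^2\le j$, we get $z\le2\sqrt n$, and $z^2$ differs from its value at $\theta=0$ by $O(\theta n^2)$. At $\theta=0$, square the expansion [20]
$$z/\sqrt2=(2n+1)^{1/2}-2^{-1/3}\alpha(2n+1)^{-1/6}+O(n^{-5/6}).\qquad∎$$

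### B.3 Weak regularization

Set $a:=(2\log N-\log\log N)^{1/2}$. In this subsection we assume
$$\tau a\le1-\delta,\qquad \theta\log^3N\le1. \tag{6}$$
Constants may depend on $\delta$, and $N$ is large. All estimates are uniform in $\tau$ and $\theta$.

**Lemma B.2 (Location of the matched entry).** *For $t\ge0$,*
$$\mathbb P(|\xi|>a+t/a)\le Ce^{-t},\qquad \mathbb E(a-\xi)_+\le C/a .$$

*Proof.* Since $N\varphi(a)\le a$ and $\log\varphi$ is concave,
$$N\sigma(x)\le Ca\,e^{-a(x-a)}\qquad\text{for all }x. \tag{7}$$
Together with $g\le N$ and the symmetry of $\sigma$, this gives the tail bound.

**Greedy assignment.** Let $M_j$ be the expected maximum of $j$ independent standard Gaussians. Let each row in turn take its largest entry among the unused columns. In the Gaussian model, a row with $j$ columns available gains $M_j$ on average.

In the spherical model, condition on all the $v_l$ and on the earlier $u_i$. Let $J$ be the available set, $\varrho=\max_{j\neq l}|\langle v_j,v_l\rangle|$, and $Z\sim\mathcal N(0,I_d)$. Using $\mathbb E\|Z\|\le\sqrt d$ and then the Sudakov–Fernique inequality, the expected gain is at least
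$$\mathbb E_Z\max_{j\in J}\langle Z,v_j\rangle\ge\sqrt{1-\varrho}\,M_{|J|}\ge(1-\varrho)M_{|J|}.$$
The sub-Gaussian maximal inequality gives $\mathbb E\varrho\le2\sqrt{\log N/d}\le2/\log N$.

We have $M_j=(2\log j-\log\log j)^{1/2}+O((\log j)^{-1/2})$ by [21]. Thus $M_j\ge a-(C+2\log(N/j))/a$ for $\sqrt N\le j\le N$, and $M_j\ge0$ for every $j$. Averaging over $j\le N$, the greedy permutation has expected average entry at least $a-C/a$ in both models. Comparing it with $P$ in (1) gives
$$\mathbb E\xi+\tau N\,\mathbb E[-P_{11}\log P_{11}]\ge a-C/a. \tag{8}$$

**Entropy.** For $y\ge0$ and $w\in\mathbb R$ we have $-y\log y\le yw+e^{-w}$. Take $y=P_{11}$ and $w=(1+\delta)a(a-A_{11})_+$. By (7), $N\,\mathbb Ee^{-w}\le C$. Therefore
$$\tau N\,\mathbb E[-P_{11}\log P_{11}]\le(1-\delta^2)\,\mathbb E(a-\xi)_++C/a .$$
The tail bound gives $\mathbb E\xi\le a+C/a-\mathbb E(a-\xi)_+$. Inserting both estimates in (8) yields $\delta^2\,\mathbb E(a-\xi)_+\le C/a$. ∎

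**Proposition B.3.** *There are $C_1,c>0$, depending only on $\delta$, such that under (6) and for large $N$,*
$$h_n\ge ca\quad\text{for }1\le n\le\kappa_N-C_1,\qquad h_n\le-c\sqrt N\,a^{-3/2}\quad\text{for }n=\lceil\kappa_N+C_1\rceil .$$

*Proof.* By Lemma B.2, $h_0=(1-\theta\,\mathbb E\xi^2)/(1-\theta)\to1$. Let $\zeta$ have density $g\bar\sigma/h_0$. This density is at most twice that of $\xi$, so $\zeta$ also satisfies the bounds of Lemma B.2. Moreover $h_n=h_0\,\mathbb EH_n(\zeta)$.

Note that $\kappa_N-\alpha\kappa_N^{1/3}=a^2/4+o(1)$. If $n-\kappa_N$ stays bounded as $N\to\infty$, Lemma B.1(4) therefore gives
$$a(z_n-a)=2(n-\kappa_N)+O(1), \tag{9}$$
with an absolute implied constant once $N$ is large.

**Positivity.** By Markov's inequality, there is a constant $L>0$ such that $b:=a-L/a$ satisfies $\mathbb P(\zeta\ge b)\ge3/4$. The zeros $z_n$ increase with $n$. So by (9), if $C_1$ is large, then $z=z_n\le b-32/a$ for all $n\le\kappa_N-C_1$.

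For such $n$ we have $b-z\ge8/\sqrt n$. Indeed, if $z\le a/2$ then $b-z\ge a/3$, and otherwise $\sqrt n\ge a/4$. Lemma B.1(1)–(2) now gives
$$|H_n|\le H_n(b)/8\quad\text{on }[-z,z].$$
On $[b,\infty)$, the same lemma gives $H_n'/H_n\le a/32+(\frac12+o(1))a\le\frac23a$. Since $H_n$ increases on $[z,\infty)$ and is even or odd,
$$|H_n(x)|\le H_n(b)\,e^{\frac23a(|x|-b)_+}\quad\text{for }|x|\ge z .$$
We have $\mathbb P(\zeta<0)\le C/a^2$, so Hölder's inequality gives
$$\mathbb E\big[e^{\frac23a(|\zeta|-b)_+}\mathbf 1_{\zeta<0}\big]\le\big(\mathbb E\,e^{\frac56a(|\zeta|-b)_+}\big)^{4/5}\,\mathbb P(\zeta<0)^{1/5}=o(1).$$
Splitting the expectation over $\{\zeta>z\}$, $\{|\zeta|\le z\}$ and $\{\zeta<-z\}$, we obtain
$$\mathbb EH_n(\zeta)\ge\big(\tfrac34-\tfrac18-o(1)\big)H_n(b)\ge\tfrac12e^{z^2/4}(b-z).$$
The right side is at least $a/6$ if $z\le a/2$, and at least $16e^{a^2/16}/a$ otherwise. This proves the first claim.

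**Negativity.** Let $n=\lceil\kappa_N+C_1\rceil$, $z=z_n$ and $\ell=a(z-a)$. By (9), $\ell=2C_1+O(1)$, which is positive for large $C_1$. Define
$$y(u):=\frac a{2S}H_n\Big(z+\frac{2u}a\Big),\qquad U:=\frac a2(\zeta-z).$$
Then $y(0)=0$ and $y'(0)=1$. Since $4n/a^2\to1$ and $\theta a^2\to0$, the coefficients of the rescaled equation (5) converge locally uniformly to those of $y''-2y'+y=0$. Hence $y(u)\to ue^u$ locally uniformly.

The variables $U$ are tight by Lemma B.2. With $t=a(|\zeta|-z)_+$, Lemma B.1(1)–(2) gives $|y(U)|\le2+te^{2t/3}$, and $|Ue^U|$ obeys the same bound. Since $\mathbb P(t>r)\le Ce^{-r}$, both families are uniformly integrable. Writing $\omega=a(\zeta-a)$, we conclude that
$$\mathbb E\,y(U)=\mathbb E[Ue^U]+o(1)=\tfrac12e^{-\ell/2}\big(\mathbb E[\omega e^{\omega/2}]-\ell\,\mathbb Ee^{\omega/2}\big)+o(1).$$
By Lemma B.2 and Jensen's inequality, $\mathbb E[\omega e^{\omega/2}]\le C$ and $\mathbb Ee^{\omega/2}\ge1/C$, with $C$ independent of $C_1$. Fixing $C_1$ large enough makes $\mathbb E\,y(U)$ less than a negative constant. Finally,
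$$\mathbb EH_n(\zeta)=\frac{2S}a\,\mathbb E\,y(U),\qquad S\ge e^{a^2/4}=\sqrt N(\log N)^{-1/4}.\qquad∎$$

### B.4 Strong regularization

We begin with a deterministic statement about Sinkhorn scaling. Put $B=N^{0.004}$ and $r=N^{0.98}$.

**Lemma B.4.** *Let $K$ be a positive matrix with $K_{11}=t$ and $|\log K_{ij}|\le10^{-3}\log N$ for $(i,j)\ne(1,1)$. Let $P(t)$ be its doubly stochastic scaling, and put $P^0=P(1)$. For large $N$, uniformly in $K$:*

1. *$(BN)^{-1}\le P^0_{ij}\le B/N$ for all $i,j$.*
2. *For $0<t<r$ we have $P_{11}(t)=\sum_{j\ge1}\gamma_jt^j$, with $|\gamma_j|\le r^{-j}$.*
3. *$\gamma_1=(1+o(1))P^0_{11}$ and $\gamma_2=-(2+o(1))(P^0_{11})^2$.*
4. *$\sum_{(i,j)\ne(1,1)}(\partial P^0_{11}/\partial\log K_{ij})^2=O(B^4/N^3)$.*

*Proof.* Scaling preserves cross-ratios, so $B^{-1}P^0_{il}P^0_{mj}\le P^0_{ij}P^0_{ml}\le BP^0_{il}P^0_{mj}$. Summing over $m,l$ proves (1).

**The linearized constraints.** Let $\mathcal H$ be the space of pairs $w=(w',w'')\in\mathbb C^N\times\mathbb C^N$ with $\sum_iw_i'=\sum_jw''_j$, equipped with the sup norm. Write $w_{ij}=w'_i+w''_j$. The *margins* of a matrix, meaning its row and column sums, form an element of $\mathcal H$. Let $Lw$ be the margins of $(P^0_{ij}w_{ij})$, so that
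$$Lw=\big(w'+P^0w'',\ w''+(P^0)^\top w'\big).$$
On constant pairs, $L=2I$. The pairs with zero sums form an invariant complement. On it $\|L-I\|\le1-1/B$, because subtracting $(BN)^{-1}$ from every entry of $P^0$ leaves a nonnegative matrix. Hence $\|L^{-1}\|\le3B$. For the pair of basis vectors $e^{ij}=(e_i,e_j)$ we have $\|Le^{ij}-e^{ij}\|\le B/N$, and so
$$\|L^{-1}e^{ij}-e^{ij}\|\le3B^2/N. \tag{10}$$

**Holomorphic extension.** Consider the matrix $(P^0_{ij}e^{w_{ij}})$ with its $(1,1)$ entry multiplied by $t$. It has unit margins if and only if
$$w=-L^{-1}R(w)-(t-1)P^0_{11}e^{w_{11}}L^{-1}e^{11}, \tag{11}$$
where $R(w)$ denotes the margins of $\big(P^0_{ij}(e^{w_{ij}}-1-w_{ij})\big)$.

Work on the ball $\|w\|\le(100B)^{-1}$. The first term of (11) has norm at most $12B\|w\|^2\le0.12\|w\|$ and Lipschitz constant at most $1/4$. For complex $|t|\le r$, the second term has norm and Lipschitz constant $O((1+|t|)B/N)=o(1/B)$. Thus the right side of (11) is a contraction of the ball.

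The Picard iterates from $0$ converge uniformly, so the fixed point $w(t)$ is holomorphic in $t$ and real for real $t$. For $t>0$, uniqueness of the scaling gives $P_{11}(t)=tP^0_{11}e^{w_{11}(t)}$. This expression has modulus at most $2rB/N\le1$ on the disc. Cauchy's estimate proves (2).

**The first two coefficients.** For $|t|\le1$, Eq. (11) gives $\|w\|=O(B/N)$. Substituting back and using (10) yields $w_{11}=-2(t-1)P^0_{11}+O(B^3/N^2)$. Hence
$$P_{11}(t)=tP^0_{11}\big(1-2(t-1)P^0_{11}+O(B^3/N^2)\big),\qquad|t|\le1 .$$
Since $B^3/N^2=o(P^0_{11})$, Cauchy's estimate proves (3).

**Sensitivity.** For $(i,j)\ne(1,1)$, differentiating the constraints gives
$$\partial\log P^0_{11}/\partial\log K_{ij}=-P^0_{ij}\,(L^{-1}e^{ij})_{11}.$$
By (10), this is $O(B/N)$ if $i=1$ or $j=1$, and $O(B^3/N^2)$ otherwise. Summing squares and using (1) proves (4). ∎

**Proposition B.5.** *There is an absolute $\Lambda_0$ such that, as $N\to\infty$, uniformly in $\tau^2\log N\ge\Lambda_0$ and $1\le k\le\log_2N+2$,*
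$$\tau^{k-1}\lambda_k=1-(1+o(1))\frac{2^ke^{1/\tau^2}}N+o(1).$$

*Proof.* Put $n=k-1$ and $\Lambda=\tau^2\log N$. Since $n\le2\log N$,
$$\tau^n\|\mathrm{He}_n\|_{L^2(\varphi)}=\tau^n\sqrt{n!}\le N^{\log(2\Lambda)}. \tag{12}$$
Let $\Omega$ be the event that $K=(e^{G_{ij}/\tau})$ satisfies the hypothesis of Lemma B.4. It is independent of $G_{11}$, and $\mathbb P(\Omega^c)\le2N^{2-\Lambda/(2\cdot10^6)}$. By (12), the contribution of $\Omega^c$ to $\tau^n\lambda_k$ is $o(1)$ if $\Lambda_0$ is large.

**Truncation.** Let $J=\lfloor\Lambda/10\rfloor$. On $\Omega$,
$$\Big|P_{11}(t)-\sum_{j<J}\gamma_jt^j\Big|\le2(2t/r)^J\qquad\text{for all }t>0 .$$
For $t\le r/2$ this follows from the series. For $t>r/2$ it follows from $0\le P_{11}\le1$ and $|\gamma_j|\le r^{-j}$.

At $t=e^{G_{11}/\tau}$, the right side has $L^2$ norm $2(2/r)^JN^{J^2/\Lambda}\le2(2N^{-0.88})^J$. By (12) and Cauchy–Schwarz, its contribution is also $o(1)$ if $\Lambda_0$ is large. Using $\mathbb E[e^{sG_{11}}\mathrm{He}_n(G_{11})]=s^ne^{s^2/2}$, we obtain
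$$\tau^n\lambda_k=\sum_{1\le j<J}\Gamma_j\,j^n+o(1),\qquad \Gamma_j:=Ne^{j^2/(2\tau^2)}\,\mathbb E[\gamma_j\mathbf 1_\Omega].$$

**Terms with $j\ge3$.** We have $j^n\le jN^{\log_2j}$, and $1+\log_2j\le0.87j$ for $j\ge3$. Also $e^{j^2/(2\tau^2)}\le N^{0.05j}$ for $j<J$. Therefore $|\Gamma_j|\,j^n\le jN^{-0.06j}$, and these terms sum to $o(1)$.

**The first two terms.** The same bounds give $\Gamma_2=o(1)$. Taking $n=0$ and using $\lambda_1=1$ shows that $\Gamma_1=1+o(1)$.

A standard Gaussian conditioned on a convex set satisfies the Poincaré inequality with constant one [22]. By Lemma B.4(1) and (4),
$$\frac{\mathrm{Var}(P^0_{11}\mid\Omega)}{\mathbb E[P^0_{11}\mid\Omega]^2}=O\Big(\frac{B^6}{\tau^2N}\Big)=o(1).$$
Lemma B.4(3) now gives $\mathbb E[\gamma_2\mathbf 1_\Omega]=-(2+o(1))\,\mathbb E[\gamma_1\mathbf 1_\Omega]^2$. Thus $\Gamma_2=-(2+o(1))e^{1/\tau^2}/N$, which proves the claim. ∎

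### B.5 Proof of Theorem 3.3

We work in the Gaussian model. Since $\Phi_\tau$ is convex and $G_{11}$ is independent of the other entries, $g$ is nondecreasing.

**Part 1.** We have $\lambda_1=1$ and $\lambda_2=\int xg\varphi\,dx\ge0$, so $k_*\ge3$. For the upper bound, consider
$$F(s):=\int g(x+s)\varphi(x)\,dx=\sum_{n\ge0}\lambda_{n+1}\frac{s^n}{n!}.$$
Then $F(0)=1$ and $F\le N$. Also $|\lambda_{n+1}|\le\sqrt{N\,n!}$, since $\int g^2\varphi\,dx\le N$.

We have $F(s)=N\,\mathbb EP_{11}$, where $P$ is computed after adding $s$ to $G_{11}$. Summing the cross-ratio identities for $P_{1j}P_{i1}/(P_{11}P_{ij})$ over $i,j\ge2$ gives
$$(1-P_{11})^2\le N\exp\Big(\frac{4\max_{ij}|G_{ij}|-s}\tau\Big).$$
With probability at least $7/8$, $\max_{ij}|G_{ij}|\le2\sqrt{\log(4N)}$. On that event, $P_{11}\ge7/8$ at
$$s_0:=8\sqrt{\log(4N)}+\tau\log(64N).$$
Hence $F(s_0)\ge3N/4$.

Let $F_0$ be the Taylor polynomial of $F$ of degree $n_0=\lceil100e\,s_0^2\rceil$. Using $n!\ge(n/e)^n$, we get $|F-F_0|\le\sqrt N\,2^{-n_0}\le0.01$ on $[0,5s_0]$. Suppose that $\lambda_{n+1}\ge0$ for all $n\le n_0$. Then $F_0$ is convex on $[0,\infty)$, and
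$$N+0.01\ge F_0(5s_0)\ge5F_0(s_0)-4\ge\tfrac{15}4N-4.05 .$$
This is false for $N\ge2$. Therefore $k_*\le n_0+1$.

**Part 2.** Apply Proposition B.3 with $\theta=0$.

**Part 3.** Put $x=\log_2(Ne^{-1/\tau^2})$. For large $N$, Proposition B.5 gives $\lambda_k>0$ for $k\le x-1$, and $\lambda_k<0$ for $k=\lceil x+1\rceil$.

**Part 4.** Let $\tau_0=(\Lambda_0/\log N)^{1/2}$. For $\tau\ge\tau_0$, use part 3. For $\tau\le\tau_0$, part 1 gives the upper bound, and it remains to prove the lower bound.

Let $n\ge1$. By Lemma B.1(1)–(2), $H_n(x)\ge S(x-z_n-1)$ for $x\ge0$. If $n$ is even, this holds for all $x$, and we integrate it against $g\varphi$. If $n$ is odd, then
$$h_n=\int_0^\infty H_n(x)\,\big(g(x)-g(-x)\big)\varphi(x)\,dx .$$
The measure in this integral is nonnegative, has mass at most one, and has first moment $\lambda_2$. In both cases,
$$h_n\ge S\big(\lambda_2-2\sqrt n-1\big). \tag{13}$$

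Next, $\lambda_2=N^{-1}\,\mathbb E\langle P^\tau(G),G\rangle$ is nonincreasing in $\tau$. To see this, take $\tau<\tau'$ and add the two optimality inequalities from (1). They show that $P^{\tau'}$ has at least the entropy of $P^\tau$. Optimality of $P^\tau$ then gives $\langle P^\tau,G\rangle\ge\langle P^{\tau'},G\rangle$.

By Proposition B.5, $\lambda_2(N,\tau)\ge\lambda_2(N,\tau_0)\ge1/(2\tau_0)$ for large $N$. So (13) is positive for all $n\le c\log N$. ∎

### B.6 Proof of Theorem 3.5

Let $R_{k,d}$ be the Gegenbauer polynomial of degree $k$ for $\mathbb S^{d-1}$, normalized by $R_{k,d}(1)=1$. Let $D_k$ be the dimension of the space of harmonics of degree $k-1$ on $\mathbb S^{d+1}$. We use the standard identities [23]
$$R_{k,d}'=\frac{k(k+d-2)}{d-1}R_{k-1,d+2},\qquad R_{k-1,d+2}(t)=D_k^{-1/2}H_{k-1}(\sqrt d\,t).$$

**Lemma B.6.** *In the spherical model, for all $N\ge2$, $d\ge4$, $k\ge1$ and $\varepsilon>0$,*
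$$\big|\sqrt{D_k}\,Q_k-h_{k-1}\big|\le2\sqrt{\frac{N\log(2N)}d}.$$
*Moreover, $Q_1>0$ if $d>N$.*

*Proof.* Write $x_i=\sqrt d\,u_i$, $y_j=\sqrt d\,v_j$, $t_j=\langle u_1,v_j\rangle$ and $v_j^\perp=v_j-t_ju_1$. The Funk–Hecke formula gives
$$Q_k=N^2\,\mathbb E\big[\Phi_\varepsilon(XY^\top)R_{k,d}(t_1)\big].$$
As a function of $u_1$, $R_{k,d}(t_1)$ is an eigenfunction of $-\Delta$ with eigenvalue $k(k+d-2)$. Its tangential gradient is $R_{k,d}'(t_1)v_1^\perp$. The tangential gradient of $\Phi_\varepsilon(XY^\top)$ in $u_1$ is $\frac dN\sum_jP_{1j}v_j^\perp$. Integrating by parts in $u_1$ yields
$$\sqrt{D_k}\,Q_k=\frac{Nd}{d-1}\,\mathbb E\Big[H_{k-1}(A_{11})\sum_jP_{1j}\langle v_j^\perp,v_1^\perp\rangle\Big]. \tag{14}$$
Since $\|v_1^\perp\|^2=1-\theta A_{11}^2$, the term $j=1$ equals $h_{k-1}$.

By exchangeability of the columns, the other terms sum to
$$\frac d{d-1}\,\mathbb E\sum_jP_{1j}W_j,\qquad W_j:=\sum_{l\ne j}H_{k-1}(A_{1l})\langle v_j^\perp,v_l^\perp\rangle .$$
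The first row of $P$ is a probability vector, so this is at most $\frac43\,\mathbb E\max_j|W_j|$ in absolute value.

Condition on $u_1$ and all the $t_l$. The directions of the $v_l^\perp$ are then independent and uniform on the unit sphere of $u_1^\perp$. Conditioning further on $v_j$ makes $W_j$ a sum of independent centered terms. It follows that each $W_j$ is sub-Gaussian with variance proxy
$$\frac1{d-1}\sum_l(1-t_l^2)H_{k-1}(A_{1l})^2 .$$
By orthonormality, this proxy has expectation $N/d$. The maximal inequality and Jensen's inequality give $\mathbb E\max_j|W_j|\le\sqrt{2N\log(2N)/d}$. This proves the first claim.

For $k=1$, put $\Sigma=\sum_lv_l$ and $\bar v=\sum_jP_{1j}v_j$. By exchangeability of the columns, (14) reads
$$Q_1=\frac d{d-1}\,\mathbb E\big[\langle\bar v,\Sigma\rangle-\langle\bar v,u_1\rangle\langle\Sigma,u_1\rangle\big].$$
Exchangeability of the rows and the column constraints give $\mathbb E\langle\bar v,\Sigma\rangle=\mathbb E\|\Sigma\|^2/N=1$. Since $\|\bar v\|\le1$, the second term has expectation at most $\sqrt{N/d}$ in absolute value. ∎

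*Proof of Theorem 3.5.* Fix $N,\tau,k$ and let $d\to\infty$. Then $A\to G$ in law, with all moments of $A_{11}$ bounded. Also $H_{k-1}\to\mathrm{He}_{k-1}/\sqrt{(k-1)!}$ coefficientwise, and $P^\tau$ is bounded and continuous. Hence $h_{k-1}\to\lambda_k/\sqrt{(k-1)!}$. Since $D_k\sim d^{k-1}/(k-1)!$, Lemma B.6 gives the stated limit.

In parts 1 and 2, condition (6) holds for large $N$. If $d\ge C_\delta N$ with $C_\delta$ large, the error in Lemma B.6 is smaller than the lower bound $ca$ of Proposition B.3. This proves part 1 for $k\ge2$, and Lemma B.6 covers $k=1$.

If $d\ge\log^3N$, the error is $O(\sqrt N\,a^{-2})=o(\sqrt N\,a^{-3/2})$. Proposition B.3 then gives $Q_k<0$ at $k=\lceil\kappa_N+C_1\rceil+1$, which proves part 2. ∎

## C Limitations

We analyze the mean velocity with equal batch sizes, exact Sinkhorn scaling and no guidance. Network parameterization and learned feature distributions are outside the model.

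The positivity statements concern the energy of the first mismatched moment and, on the sphere, the response to reweighting the target. They do not prove that low moments converge along the nonlinear flow. Between the two regularization regimes, $k_*$ is determined only up to constant factors.

Negative directions exist for every $N\ge2$, but the sharp formulas are asymptotic and do not certify a value of $k_*$ at $N=64$. For fixed $N$ and $\tau$, the first negative eigenvalue has order $d^{-(k_*-1)/2}$, so the instability is slow. We make no claim about its size in a trained image model.
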